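# Maintaining Feasible Points of Linear Programs in Subquadratic Time per Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ dense linear inequalities in $n$ variables, with unit normals, arrive one at a time. After each one we must print a point that violates no inequality seen so far by more than $\delta$, or report that no point of the unit ball satisfies them all. We give a Monte Carlo algorithm whose total time is subcubic for any matrix multiplication exponent $\omega<3$. With the current bounds on rectangular matrix multiplication, the total time is
$$O^*(n^{2+1/\sqrt8})=O^*(n^{2.354}),$$
where $O^*$ hides factors $n^{o(1)}$ and $\log^{O(1)}(1/\delta)$. The best earlier bound we know is $O^*(n^3)$. If each constraint is a range that may be missed by a fraction $\epsilon\ge 1/n$ of its width, the total time is $n^{\omega+o(1)}+n^{2+o(1)}/\epsilon$.

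Both results assume exact real arithmetic. They also assume that the normals come from a set of polynomial size, fixed in advance but unknown to the algorithm. This holds for every input sequence chosen in advance.

The proofs use two tools:

- a relaxation method that adds curvature $O^*(n)$ times and removes it polynomially less often;
- a tower of random subspaces in which a step on a previously unseen dense constraint takes $n^{1+o(1)}$ amortized time.

## 1 Introduction

Cohen, Lee and Song [CLS19] showed that a linear program with $n$ variables can be solved in $O^*(n^\omega)$ time for the value of $\omega$ known then. Jiang, Kyng and Zöcklein [JKZ26] extended this to every $\omega$. So a linear program now costs as much as a linear system.

Linear systems have a further property. If the equations are revealed one at a time, a solution of each leading subsystem can be produced online in $O(n^\omega)$ operations altogether, provided these subsystems are nonsingular [SY15]. This paper asks whether inequalities have the same property.

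> If $n$ inequalities are revealed one at a time, can we keep an explicit feasible point at a total cost close to that of solving one linear program?

Solving from scratch after each arrival costs $O^*(n^{\omega+1})$. A cutting plane method [JLSW20] that pauses whenever its query point is feasible costs $O^*(n^3)$, or $n^2$ per constraint. There are two reasons to suspect that $n^2$ is necessary. It is the time needed to check a point directly against the constraints. It is also the time needed to multiply a new dense row by a maintained inverse.

One variant of the stochastic central path method suggests otherwise. It takes $O^*(n)$ steps, each supported on polylogarithmically many coordinates and each of subquadratic amortized cost [CLS19]. However, that method knows the whole matrix and samples the coordinates itself. In our problem an adversary selects the row, and the row has not been seen before.

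We show that $n^2$ is not necessary. For general inequalities and high accuracy, our amortized time per constraint is $O^*(n^{1.354})$. For ranges with constant relative accuracy, it is $n^{\omega-1+o(1)}$, the same as for equations. We do not reach total time $O^*(n^\omega)$ at high accuracy, and that part of the question stays open.

### 1.1 Related Work

Bhattacharya, Kiss and Saranurak [BKS23] maintain $(1+\epsilon)$-approximate solutions of packing and covering programs under monotone updates. Their method needs nonnegative data and has polynomial dependence on $1/\epsilon$. Interior point methods have been made incremental for flow problems [BLS23, CKLMP24]. Incremental approximate least squares was studied in [JPW23], with a total time that has a cubic term. Dynamic matrix inversion [San04, BNS19] gives subquadratic simplex pivots when the matrix is known [Bra21], but no bound on the number of pivots. Obozov and Gasnikov [OG26] propose arithmetic lower bounds for cutting plane methods, against oracles whose normals are not confined to a small set.

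Several of our ingredients have well-known sources.

- Steps on violated rows go back to Motzkin and Schoenberg [MS54], and sums of valid quadratic inequalities appear in Burrell and Todd [BT85].
- Halving the scale of one coordinate is the progress measure of Chubanov [Chu15].
- Discarding a constraint when its multiplier vanishes is the dual active set rule [GI83].
- Recovering a solution from the multipliers of a randomly projected problem is the idea of [ZMJYZ13].
- Sketched interior point steps appear in [LSZ19], and our rebuilding schedule is that of Bentley and Saxe [BS80].

The matrix in Section 4.3, and its lazy update, come from [CLS19].

## 2 Results and Techniques

Throughout, $\mathcal A$ is a set of $n^{O(1)}$ unit vectors in $\mathbb R^n$. It is fixed before the algorithm tosses any coins, and the algorithm knows only a bound on its size. An adversary inserts at most $n$ constraints with normals in $\mathcal A$. It may choose the next normal and right-hand side after seeing all earlier outputs. Time is the number of exact real operations, including square roots. Let $\mathcal T(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix.

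**Theorem 2.1 (Main result).** *Fix $0<\sigma\le1/2$ and put $k=\lfloor n^\sigma\rfloor$. Given $R>0$ and $0<\delta\le1/2$, there is a randomized algorithm that, after each insertion $a_j^\top x\ge b_j$, does one of the following:*

- *prints a point $x$ with $a_i^\top x\ge b_i-\delta R$ for all $i\le j$;*
- *stops, and reports that no $x$ with $\|x\|_2\le R$ satisfies $a_i^\top x\ge b_i$ for all $i\le j$.*

*Printed points are always correct. A wrong report has probability $1/\mathrm{poly}(n)$. The total time is*
$$O^*\Big(\frac nk\,\mathcal T(n,k^2,k)+\frac n{k^2}\,\mathcal T(n,n,k^2)\Big).$$

Square multiplication alone, with $\sigma=1/(5-\omega)$, gives the exponent $2+(\omega-1)/(5-\omega)$. This is below $3$ for every $\omega<3$.

A recent preprint of Uznański [Uzn26, Theorem 1.1], building on the bound $\omega\le9/4$ [Ope26], gives for $1/4\le\sigma\le1/2$
$$\mathcal T(n,k^2,k)\le n^{1+2\sigma+o(1)},\qquad \mathcal T(n,n,k^2)\le n^{1+2\sigma+1/(8\sigma)+o(1)}.$$
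The exponent is then $2+\max(\sigma,1/(8\sigma))$. At $\sigma=1/\sqrt8$ it equals $2+1/\sqrt8<2.354$.

**Theorem 2.2 (Ranges).** *Let $R>0$ and $1/n\le\epsilon\le1$. Suppose the constraints have the form $l_j\le a_j^\top x\le l_j+w_j$ with $w_j>0$. Then the guarantees of Theorem 2.1, with tolerance $\epsilon w_j$ for constraint $j$, can be achieved in total time*
$$n^{\omega+o(1)}+n^{2+o(1)}/\epsilon .$$
*The time does not depend on $R$ or on the widths $w_j$.*

A printed point need not lie in the ball, but bounds on the variables can be inserted as constraints. Theorem 2.1 covers adaptive deletion of variables from $\{Ax=b,\ x\ge0\}$, since deleting $x_j$ means inserting $-x_j\ge0$.

An objective threshold $c^\top x\le\lambda$ is one more constraint. Raising $\lambda$ and restarting after each report maintains the optimum within $(\epsilon+\delta)\|c\|_2R$, at an extra factor $O(1/\epsilon)$ in time. We do not maintain the optimal value to high accuracy, and we do not analyze bit complexity.

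### 2.1 Relaxation with Springs

The algorithm tries to build a proof of infeasibility. It keeps a convex quadratic $Q$, initially $\|x\|^2$. If a row is violated at the minimizer of $Q$, we subtract from $Q$ a multiple of order $1/k$ of the row's scaled slack. We call this a *hit*. It lowers $\min Q$ by only $O(1/k^2)$.

After $2k$ hits on one row, their sum is $-2u$, where $u$ is twice the scaled slack. We then add $u^2$ and call $u^2-2u$ a *spring*. This halves the scale of the row, so a row needs only logarithmically many springs at a time.

A spring can be positive at a feasible point. But its tangent at a value $\bar u\le1$ is nonpositive whenever $u\ge0$, and the proof of infeasibility uses only such tangents. When $\bar u$ reaches $1$, the tangent is the constant $-1$, so dropping the spring gains $1$. There are $O^*(nk)$ hits, of total cost $O^*(n/k)$. Hence there are only $O^*(n/k)$ drops.

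### 2.2 A Tower of Sketches

We cannot afford to compute the minimizer of $Q$, so we minimize over a random subspace. A suitable subspace of dimension $\widetilde O(r)$ preserves the lengths of all combinations of $r$ vectors of $\mathcal A$. A proof built inside it from $r$ rows is therefore valid outside it. We nest such subspaces and pass proofs upward on a fixed schedule.

The resulting point is noisy, as in the stochastic central path method. Unlike that method, we never bound the noise. If it makes a row violated, that is simply one more hit.

A sketch tolerates new springs but not drops, because a drop can enlarge the inverse Hessian by an unbounded factor in one direction. We need this direction exactly, and we read it from a stored matrix that is refreshed every $k^2$ springs. This refresh is the second term in Theorem 2.1. Ranges need no drops, which explains the better bound in Theorem 2.2.

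## 3 Notations

The matrix $A$ holds the normals inserted so far. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\widetilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-C}$ for any chosen constant $C$. Put $\rho=3^{\lceil2\sqrt{\log_2n}\rceil}=n^{o(1)}$.

A *model* is a pair $(z,Y)$ with $z\in\mathbb R^n$ and $Y\in\mathbb R^{n\times K}$. Its *covariance* is $\Sigma=YY^\top$. It defines the function
$$E_{z,\Sigma}(x)=\min\{\|y\|_2^2: x=z+Yy\},$$
which is $+\infty$ if no such $y$ exists. For an affine function $g$ put $\partial g=\nabla g/2$. Then
$$\min\,(E_{z,\Sigma}+g)=g(z)-\|\partial g\|_\Sigma^2. \tag{1}$$

A *square* is a function $(b^\top x-\theta)^2$, where $b$ is a multiple of a vector in $\mathcal A$. Let $\Psi$ be an affine function plus squares whose vectors $b$ are the rows of $B$. Then $E_{z,\Sigma}+\Psi=E_{z',\Sigma'}+\text{constant}$, where
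$$z'=z-\tfrac12\Sigma'\nabla\Psi(z),\qquad \|v\|^2_{\Sigma'}=\min_\lambda\ \|v-B^\top\lambda\|_\Sigma^2+\|\lambda\|_2^2. \tag{2}$$
We call $\Sigma'$ the covariance *conditioned* on these squares. In particular $\|b\|_{\Sigma'}\le1$ for every row $b$ of $B$. Replacing $\Psi$ by its tangent at $z'$ changes neither the minimum nor the minimizer.

**Fact 3.1 ([RV08, KW11]).** *Let $\mathcal V\subset\mathbb R^K$ have $n^{O(1)}$ elements, with $K\le n^{O(1)}$. There is a distribution, independent of $\mathcal V$, on matrices $S$ with $K$ rows and $\widetilde O(r)$ columns such that the following holds with high probability. Every combination $v$ of at most $r$ elements of $\mathcal V$ satisfies*
$$\|v\|_2^2\le\|S^\top v\|_2^2\le3\|v\|_2^2.$$
*A product $S^\top v$ takes time $\widetilde O(K+r)$.*

Here $S$ is a scaled, subsampled Hadamard matrix with random signs. The fact is the theorem of Krahmer and Ward, applied to a net of size $e^{O(r\log n)}$ on the unit spheres of the spans.

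**Fact 3.2 ([AMS99, CCF02]).** *For $D\ge1$ and $F\le n^{O(1)}$, there is a random matrix $\Pi$ with $\widetilde O(D)$ rows, $F$ columns and $\widetilde O(1)$ nonzeros per column, with the following property. For each fixed $v$, with high probability, we can compute from $\Pi v$ in time $\widetilde O(F+D)$:*

- *an estimate of $\|v\|_2^2$ within a factor $2$;*
- *a set of $O(D)$ indices containing every $i$ with $v_i\ne0$ and $v_i^2\ge\|v\|_2^2/(16D)$.*

## 4 Relaxation with Springs

This section uses only the statement of Theorem 5.1, which describes a data structure that we call a *tower*.

### 4.1 Proof Outline

Scale so that $R=1$, and put
$$s_j(x)=a_j^\top x-b_j+\delta,\qquad L=\lceil\log_2(1/\delta)\rceil,\qquad\gamma=\rho^2.$$
We take $n$ large enough that $k\ge10\gamma$. We may assume $L\le n$, since otherwise the cutting plane method already meets the claimed bound.

A *spring* of depth $d\ge1$ on row $j$ is the function $u=2^ds_j$ together with a number $\bar u$, its *anchor*. Let $d_j$ be the largest depth of a spring on row $j$, or $0$ if there is none. Each row also has a counter. Starting from $Q=\|x\|_2^2$, we use three operations.

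- **Hit row $j$.** Add $-\frac2k2^{d_j}s_j$ to $Q$ and increase the counter.
- **Create.** When the counter reaches $2k$, create the spring $u=2^{d_j+1}s_j$, add $u^2$ to $Q$, and reset the counter. The counted hits have already contributed $-2u$.
- **Drop a spring with anchor $1$.** Subtract $u^2-2u$ from $Q$ and reset the counter of its row.

Just before a drop we also allow one *partial hit*. This is a fraction of a hit that does not advance the counter. At all times
$$Q=\|x\|_2^2+\sum_{\text{springs}}(u^2-2u)-\sum_j\lambda_js_j\qquad\text{for some }\lambda\ge0. \tag{3}$$

A *state* consists of $Q$, the springs, their anchors and the counters. It is *admissible* if every anchor is at most $1$. Its *value* is
$$\mathrm{val}=\min_x\Big[Q(x)-\sum_{\text{springs}}(u(x)-\bar u)^2\Big].$$
A drop raises the value by exactly $1$. The algorithm keeps the state admissible and maintains
$$\mathrm{val}\ \ge\ \#\text{drops}-\frac{\gamma}{k^2}\,\#\text{hits}, \tag{4}$$
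where a partial hit counts as one hit.

Section 4.2 shows that this bounds the number of operations. The operations are grouped into *rounds*, and $k$ rounds form a *window*. Sections 4.3 and 4.4 describe these groups and prove (4). Section 4.5 bounds their cost.

### 4.2 Counting the operations

Put $D=2+4\gamma n(L+2)/k=O^*(n/k)$.

**Lemma 4.1.** *Suppose some $x^*$ in the unit ball satisfies all inserted constraints. In every admissible state that satisfies (4),*
$$\#\text{drops}\le D,\qquad\sum\bar u^2\le D,\qquad\#\text{creations}\le nL+D,\qquad\#\text{hits}\le2kn(L+2)+5kD.$$

*Proof.* For each spring put $u^*=u(x^*)\ge0$ and
$$e=\bar u^2+2(1-\bar u)u^*\ \ge\ \bar u^2.$$
Evaluating the definition of the value at $x^*$ and using (3) gives $\mathrm{val}\le1-\sum e$. So by (4), the quantity $X=\#\text{drops}+\sum e$ satisfies
$$X\le1+\gamma\,\#\text{hits}/k^2.$$

A spring of depth at least $L$ has $u^*\ge2^L\delta\ge1$, and hence $e\ge1+(1-\bar u)^2\ge1$. Each row has at most one spring of each depth. So at most $nL+\sum e$ springs are present, and at most $nL+X$ have been created.

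Every hit is used in a creation, held in a counter, cancelled by a reset at a drop, or partial. Therefore
$$\#\text{hits}\le2k(nL+X)+2kn+(2k+1)X+1\le2kn(L+2)+5kX.$$
Since $5\gamma/k\le1/2$, the two displayed bounds give $X\le D$. All four claims follow. ∎

### 4.3 Windows

Write the Hessian of $Q$ as $2H$, with $H=\bar A^\top\Lambda\bar A$. Here $\bar A$ is the identity stacked on $A$, and $\Lambda$ is diagonal and nonnegative. Note that $H\succeq I$.

At the start of a window we know $\Sigma=H^{-1}$, the matrix $M=\bar A\Sigma\bar A^\top$, and $z=\arg\min Q$. Every anchor equals $u(z)$. Call the current quadratic $Q_0$. Then $Q_0=E_{z,\Sigma}+V_0$, where $V_0$ is the value.

Springs present at this time are *old*, and springs created during the window are *young*. Let $u_1,\dots,u_t$ be the old springs dropped so far in the window, and put $P=Q_0-\sum_{i\le t}(u_i-1)^2$. Define the affine function $g$ by
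$$Q-\sum_{\text{young}}(u-\bar u)^2=P+g+\#\{\text{drops in this window}\}. \tag{5}$$
Initially $g=0$, and a drop does not change $g$.

The anchors of young springs are stored. The anchor of an old spring is not stored. We *define* it to be $u(w)$, where $w=\arg\min(P+g)$. A drop does not move $w$, and
$$\mathrm{val}=\min(P+g)+\#\{\text{drops in this window}\}. \tag{6}$$

By the Sherman–Morrison formula, dropping $u_i$ adds a matrix $c_ic_i^\top$ to the inverse of half the Hessian of $P$. Put $f=\partial g$, and let $f_i$ be the value of $f$ when $u_i$ was dropped.

**Lemma 4.2.** *With $\xi=\sum_ic_ic_i^\top(f-f_i)$, we have*
$$\min(P+g)=\min(Q_0+g)-\sum_i\big(c_i^\top(f-f_i)\big)^2,\qquad w=z-\Sigma f-\xi.$$

*Proof.* Let $P_i$ be $P$ after $i$ drops. The difference $\min(P_i+g)-\min(P_{i-1}+g)$ depends only on $f$. It is a quadratic function with leading part $-(c_i^\top f)^2$.

At $f=f_i$, the minimizer of $P_{i-1}+g$ has $u_i=1$. So the two problems have the same minimum and the same minimizer there. The gradient of each minimum with respect to $f$ is twice its minimizer. Hence the difference vanishes to first order at $f_i$, and it equals $-(c_i^\top(f-f_i))^2$. Summing over $i$ gives the first formula, and differentiating gives the second. ∎

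Computing $\Sigma f$ in every round would be too slow. Instead we start an *outer tower* on the model $(z,\Sigma\bar A^\top\Lambda^{1/2})$, whose covariance is $\Sigma$. We use $r=2k^2$, and we push every change of $g$ into this tower. Let $\hat z$, $\hat\Sigma$ and $V^{\rm out}$ be its center, covariance and number. Define
$$\widetilde V=V_0+V^{\rm out}-\sum_i\big(c_i^\top(f-f_i)\big)^2,\qquad p=\hat z-\xi,\qquad\Theta=\hat\Sigma+\sum_ic_ic_i^\top.$$

**Lemma 4.3.** *We have $\widetilde V\le\min(P+g)$, and a drop leaves $\widetilde V$ unchanged. Adding $\Delta g$ to $g$ increases $\widetilde V$ by at least $\min(E_{p,\Theta}+\Delta g)$, provided $\partial\Delta g$ is a combination of at most $2k^2$ rows.*

*Proof.* The inequality follows from (T1) of Theorem 5.1 and Lemma 4.2. A drop either changes nothing or adds a term with $f=f_i$.

Put $\Delta f=\partial\Delta g$. By (T2), the increase of $\widetilde V$ is at least
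$$\Delta g(\hat z)-\|\Delta f\|^2_{\hat\Sigma}-2\xi^\top\Delta f-\sum_i(c_i^\top\Delta f)^2=\Delta g(p)-\|\Delta f\|_\Theta^2.$$
Now apply (1). ∎

At the end of a window we restore the starting conditions as follows.

**Lemma 4.4 (Closing a window).** *From an admissible state that satisfies (4), we can reach another such state in which every anchor equals $u(z)$ for $z=\arg\min Q$. Only drops and changes of anchors are used.*

*Proof.* Compute all anchors explicitly and compute $z$. Move the vector of anchors along a straight line toward $(u(z))_u$. The value is a concave function of the anchors and is largest at this target, so it does not decrease.

If some anchor is about to exceed $1$, stop there, drop that spring, recompute $z$, and repeat. Each drop raises both sides of (4) by $1$. ∎

### 4.4 Rounds

Define the convex quadratic
$$G=E_{p,\Theta}+\sum_{\text{young}}(u-\bar u)^2\ \ge\ 0.$$
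By (2), it equals $E_{z',\Sigma'}$ plus a nonnegative constant, where $\Sigma'$ is $\Theta$ conditioned on the young springs.

A round first performs operations tentatively, and then decides how many of them to keep.

**Algorithm 1: Round**

1. Start an *inner tower* with $r=1$ on the model of $G$. Let $x$ denote its current center.
2. Repeat the following until the round has seen $k^2$ hits, $k$ creations or $k$ insertions.
   - If $s_j(x)<0$ for some $j$, tentatively hit row $j$ and push the hit into the inner tower. If a creation is now due, perform it tentatively and add its square to the inner tower.
   - Otherwise print $x$, read the next constraint, and add its row to the inner tower.
3. If the last candidate, defined below, is admissible, accept it.
4. Otherwise find, by binary search, an admissible candidate $\tau-1$ followed by an inadmissible candidate $\tau$. Accept the last admissible state on the segment between them. Drop one spring whose anchor is $1$ there.
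5. Push the change of $g$ into the outer tower.

Discarding tentative operations does not affect the points already printed, because those points were checked against all constraints.

**Candidates.** Let $\Psi_\tau$ be the sum of the terms added by the first $\tau$ tentative hits and creations. Put $y_\tau=\arg\min(G+\Psi_\tau)$. For $\tau\ge0$, *candidate $\tau$* is the state obtained by performing these $\tau$ operations and setting the anchor of every young spring to $u(y_\tau)$. *Candidate $-1$* is the state at the start of the round, which is admissible.

The binary search needs no monotonicity. It keeps one admissible and one inadmissible endpoint.

**Segments.** At parameter $\theta\in[0,1]$ between candidates $\tau-1$ and $\tau$, the young anchors are interpolated linearly.

- If operation $\tau$ is a hit, we perform a partial hit of size $\theta$.
- If it is a creation, the spring is present along the whole segment. Its anchor at $\theta=0$ is taken to be $0$, which agrees with candidate $\tau-1$ because $u^2-(u-0)^2=0$.

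The function $-(u(x)-\bar u)^2$ is concave in $\bar u$, and its gradient in $x$ is affine in $\bar u$. So the function $g$ at parameter $\theta$ is
$$g_\theta=(1-\theta)g_{\tau-1}+\theta g_\tau+\text{a nonnegative constant}. \tag{7}$$
By Lemma 4.2, the old anchors are also affine in $\theta$. Hence the admissible parameters form an interval $[0,\theta^*]$ with $\theta^*<1$, and some anchor equals $1$ at $\theta^*$.

**Lemma 4.5.** *Every candidate, and every state on one of these segments, satisfies (4). So does the state after the round.*

*Proof.* Consider a tentative hit on row $j$, and put $b=2^{d_j}a_j$. We first claim that the inner tower's covariance gives $b$ squared norm at most $\gamma$. By (T3), it suffices to bound the squared norm by $\rho$ under $\Sigma'$ conditioned on the squares of this round.

- If the deepest spring on row $j$ is young or tentative, the bound is $1$ by (2).
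- Otherwise this spring is old and still present, or $d_j=0$. In both cases half the Hessian of $P$ dominates $bb^\top$. Conditioning only decreases norms, and (T3) for the outer tower gives
$$\|b\|_\Theta^2\le\rho\Big(\|b\|_\Sigma^2+\sum_i(c_i^\top b)^2\Big)\le\rho.$$

This proves the claim.

The hit $-\frac2k2^{d_j}s_j$ is positive at the current center, because the row is violated there. By (T2), it lowers the inner tower's number by at most $\gamma/k^2$. Let $N_\tau$ be the number of hits among the first $\tau$ operations. By (T1),
$$\min(G+\Psi_\tau)\ge-\gamma N_\tau/k^2.$$

By (5), candidate $\tau\ge0$ changes $g$ by the tangent at $y_\tau$ of $G+\Psi_\tau-E_{p,\Theta}$. Call this tangent $\Delta g$. Then
$$\min(E_{p,\Theta}+\Delta g)=\min(G+\Psi_\tau)\ge-\gamma N_\tau/k^2.$$
The same lower bound holds for candidate $-1$, where $\Delta g=0$. By (7) and concavity of the minimum, it also holds on the segment ending at candidate $\tau$.

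The gradient of $\Delta g$ involves at most $k^2$ young springs and $k^2$ hits, so Lemma 4.3 applies. Thus $\widetilde V$ falls by at most $\gamma/k^2$ per accepted hit. It started the window at $V_0$, which satisfied (4). Now (4) follows from (6) and $\widetilde V\le\min(P+g)$. ∎

### 4.5 Analysis of cost per round

Steps 3 and 4 must examine the old anchors without computing all of them. At the start of each window we draw a matrix $\Pi$ from Fact 3.2. We store $\Pi U\Sigma$, where the rows of $U$ are the gradients of the old springs. This takes time $O^*(n^2)$.

**Lemma 4.6.** *Suppose the inserted constraints are feasible in the unit ball. Given the young anchors and $f$ for the states involved, we can test a candidate for admissibility, or find $\theta^*$ and a spring to drop, in time $O^*(n^2/k+nk^2)$ with high probability.*

*Proof.* Young anchors are checked directly. Let $v$ be the vector of old anchors, with zeros for dropped springs.

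By Lemma 4.2, an old anchor equals $u(z-\xi)-\nabla u^\top\Sigma f$. The first term is computed for all old springs in time $O^*(nk)$, from the stored vectors $Az$ and $Ac_i$. The second term costs $O(n)$ for one spring, since $\Sigma\nabla u$ is read from $M$. Correcting for the at most $k$ dropped springs, we obtain $\Pi v$ in time $O^*(nD+nk)$.

*Testing a candidate.* An admissible candidate has $\|v\|_2^2\le D$, by Lemmas 4.1 and 4.5. So we reject if the estimate of $\|v\|_2^2$ exceeds $2D$. Otherwise $\|v\|_2^2\le4D$, and every entry larger than $1$ lies in the set from Fact 3.2. We evaluate these $O(D)$ entries exactly.

*Finding $\theta^*$.* Write the old anchors on the segment as $v+\theta v'$. The states at $0$ and at $\theta^*$ are admissible. Hence $\|v\|_2\le\sqrt D$ and $\|\theta^*v'\|_2\le2\sqrt D$.

If anchor $i$ equals $1$ at $\theta^*$, then $v_i\ge1/2$ or $\theta^*v_i'\ge1/2$. So $i$ lies in the set that Fact 3.2 returns for $v$, or in the set for $v'$. We find the first crossing among these indices and the young springs. Ties are broken by a fixed order.

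When these procedures succeed, their answers do not depend on $\Pi$. So we may apply Fact 3.2 and a union bound to the execution that uses exact answers, which is independent of $\Pi$. ∎

**Lemma 4.7.** *A round takes amortized time $O^*(\mathcal T(n,k^2,k)+n^2/k)$. Opening and closing a window take time $O^*(\mathcal T(n,n,k^2))$, plus amortized time $O^*(nk^2+\mathcal T(n,n,k^2)/k^2)$ for each drop made while closing.*

*Proof.* Throughout a window we store a factor $Y'$ of $\Sigma'$, together with $AY'$. Initially $Y'$ is the outer tower's matrix, which does not change during the window. A round has the following costs.

1. *Updating $Y'$.* Conditioning on at most $k$ new springs takes time $O^*(\mathcal T(n,k^2,k))$, by Lemma A.1. Extending $AY'$ by at most $k$ rows takes the same time. A drop appends one column, by Lemma A.2, in time $\widetilde O(nk^2)$. So $Y'$ always has $\widetilde O(k^2)$ columns.
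2. *Dropping an old spring.* The vector $c_i$ is obtained from a column of $M$ and from $c_1,\dots,c_{i-1}$. Together with $Ac_i$, this takes time $O(nk^2)$. Here the at most $k^2$ rows inserted during the window are multiplied directly. We treat those rows in the same way when computing $A\hat z$.
3. *The center of $G$.* By (2), computing $z'$ and $Az'$ takes time $\widetilde O(nk^2)$.
4. *The towers.* By Theorem 5.1, the inner tower takes total time $O^*(nk^2)$. The push into the outer tower takes amortized time $O^*(nk^2)$. Each scan for a violated row takes time $O(n)$.
5. *The candidates.* We form $O(\log n)$ of them. Each needs one conditioning on at most $k$ squares, one use of (2), and Lemma 4.6.

Opening a window takes time $O^*(n^2)$. To close it, we first compute all anchors in time $O^*(n^2)$. We then extend $M$ by at most $k^2$ rows and columns, and account for $O(k^2)$ changed entries of $\Lambda$ by the Woodbury identity. This takes time $O^*(\mathcal T(n,n,k^2))$.

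Consider a drop made in Lemma 4.4. It replaces $z$ by $z+(u(z)-1)H^{-1}\nabla u$, with the new $H$. We keep the rank-one corrections to $H^{-1}$ in a list, and add them to $M$ after every $k^2$ drops and at the end. The new vectors $z$ and $Az$ then take time $O(nk^2)$. ∎

### 4.6 Main results

*Proof of Theorem 2.1.* Run windows of $k$ rounds. A point is printed only after all its slacks have been found nonnegative, so printed points are correct.

Suppose the constraints inserted so far are feasible in the unit ball. Condition on the success of all towers and of all uses of Lemma 4.6. By Lemmas 4.4 and 4.5, every accepted state is admissible and satisfies (4). So Lemma 4.1 applies.

Every completed round makes a drop, accepts $k^2$ hits, accepts $k$ creations, or reads $k$ constraints. Hence the number of rounds is at most
$$D+\frac{2kn(L+2)+5kD}{k^2}+\frac{nL+D}k+\frac nk+1=O^*(n/k).$$

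The algorithm reports infeasibility if the number of rounds exceeds this bound, if the number of drops exceeds $D$, or if one of its steps fails. With high probability, none of these happens while the constraints are feasible.

The same limits bound the time on every input. There are $O^*(n/k)$ rounds, $O^*(n/k)$ drops and $O^*(n/k^2)$ windows. Lemma 4.7 now gives the stated time, because $n^3/k^2\le(n/k^2)\,\mathcal T(n,n,k^2)$. ∎

*Proof of Theorem 2.2.* Split each range into two slacks,
$$s=(a_j^\top x-l_j)/w_j\qquad\text{and}\qquad1-s.$$
Every slack lies in $[0,1]$ at a feasible point. Put $N=\lceil\rho/\epsilon\rceil$, and run a single tower with $r=1$ on the model $(0,RI)$.

When a slack $s$ arrives, add the square $s^2$ and give it weight $\mu=1$. While some slack is below $-\epsilon$ at the tower's center, push
$$-\frac{2\mu}N(s+\epsilon).$$
After $N$ such pushes on one slack, add the square $\mu s^2$ and double $\mu$. When no slack is below $-\epsilon$, print the center.

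The squares on a slack always have total weight $\mu$. So by (2) and (T3), its gradient has squared norm at most $\rho/\mu$ in the tower's covariance. By (T2), a push lowers the tower's number $V$ by at most $\rho\mu/N^2\le\epsilon\mu/N$.

Let $x^*$ be feasible with $\|x^*\|_2\le R$. At $x^*$, the initial model contributes at most $1$, and the squares added on arrival contribute at most $2n$. Each later square satisfies $\mu s^2\le2\mu s$ at $x^*$. So it is paid for by the terms $-2\mu s/N$ of the $N$ pushes before it. By (T1),
$$-\sum_{\text{pushes}}\frac{\epsilon\mu}N\ \le\ V\ \le\ 1+2n-\sum_{\text{pushes}}\frac{2\epsilon\mu}N.$$

Hence no slack completes $N$ pushes with $\mu>(2n+1)/\epsilon$. If one does, we report infeasibility. There are therefore $O(n\log n)$ squares and $O(nN\log n)$ pushes. Theorem 5.1 gives the running time. ∎

## 5 Sketch Maintenance

It remains to construct the towers.

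**Theorem 5.1 (Tower).** *Let $(z,Y)$ be a model with covariance $\Sigma$ and at most $K=\widetilde O(n)$ columns. Suppose $Az$ and $AY$ are given, and let $1\le r\le2n$. There is a data structure that maintains a model $(\hat z,\hat Y)$ with $\widetilde O(r)$ columns and covariance $\hat\Sigma$, together with $A\hat z$ and $A\hat Y$. It supports $n^{O(1)}$ operations of the following kinds.*

- *$\mathrm{Push}(g)$ adds an affine function whose gradient is a combination of at most $r$ vectors of $\mathcal A$. It does not change $\hat Y$.*
- *If $r=1$, then $\mathrm{Square}(q)$ adds a square, and $\mathrm{Row}(a)$ appends a row to $A$. These two are called at most $J\le K$ times in total, and $A$ always has $O(n)$ rows.*

*Let $\Psi$ be the sum of all functions added so far. There is a number $V$, initially $0$, such that the following hold at all times with high probability, even for adaptively chosen operations.*

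- **(T1)** *$V\le\min(E_{z,\Sigma}+\Psi)$.*
- **(T2)** *$\mathrm{Push}(g)$ increases $V$ by at least $g(\hat z)-\|\partial g\|_{\hat\Sigma}^2$, evaluated before the call. The other operations do not decrease $V$.*
- **(T3)** *$\|a\|^2_{\hat\Sigma}\le\rho\|a\|^2_{\Sigma'}$ for all $a\in\mathcal A$, where $\Sigma'$ is $\Sigma$ conditioned on the squares added so far.*

*Initialization takes time $\widetilde O(n(K+r))$. The amortized time is $n^{1+o(1)}r$ for $\mathrm{Push}$, and $n^{1+o(1)}J^{\omega-2}$ for the other operations.*

### 5.1 Proof outline

Each level of the tower minimizes its own terms over a sketch of the level above it. The sketch overestimates the norms of sparse vectors. By (1), a level therefore underestimates the value that its terms would have one level higher, so passing terms upward never loses value.

Linear terms are passed up by matrix-vector products. Squares are passed up on a separate schedule, by matrix multiplication.

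Put $\beta=2^{\lceil\sqrt{\log_2n}\rceil}$ and $r_\ell=r\beta^\ell$. Let $h\ge1$ be the least integer with $r_h\ge K$. Then $3^h\le\rho$.

Level $\ell\in\{0,\dots,h\}$ has a *prior* model and a function $\Psi_\ell$, which is an affine function plus squares. Initially $\Psi_\ell=0$. The level stores the model $(z_\ell,Y_\ell)$, with covariance $\Sigma_\ell$, determined by
$$E_{\text{prior}}+\Psi_\ell=E_{z_\ell,\Sigma_\ell}+V_\ell.$$

The prior of level $h$ is $(z,Y)$. The prior of a level $\ell<h$ is $(z_{\ell+1},Y_{\ell+1}S_\ell)$. Here $S_\ell$ comes from Fact 3.1 with sparsity $2r_\ell$, and it is redrawn whenever $Y_{\ell+1}$ changes. The output is the model of level $0$, and $V=\sum_\ell V_\ell$.

**Algorithm 2: Tower**

For a positive integer $t$, let $\ell(t)$ be the largest $\ell<h$ such that $\beta^\ell$ divides $t$.

- **Flush($\ell$).** For $i=0,\dots,\ell$, move the tangent of $\Psi_i$ at $z_i$ from $\Psi_i$ to $\Psi_{i+1}$, and recompute $z_{i+1}$.
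- **The $t$-th Push.** Add $g$ to $\Psi_0$ and recompute $z_0$. Call Flush($\ell$) with $\ell=\ell(t)$. Recompute $z_\ell,\dots,z_0$.
- **The $t$-th call of Square or Row.** Call Flush($\ell$) with $\ell=\ell(t)$. Move $\Psi_0,\dots,\Psi_\ell$, and the new square if there is one, into $\Psi_{\ell+1}$. Update $Y_{\ell+1}$ by Lemma A.1. Redraw $S_\ell,\dots,S_0$, and recompute $z_{\ell+1},\dots,z_0$. We call this a *merge at level $\ell$*.

### 5.2 Proof of Theorem 5.1

Apply Fact 3.1 to each newly drawn $S_\ell$, with $\mathcal V=\{Y_{\ell+1}^\top a:a\in\mathcal A\}$. This set is determined before $S_\ell$ is drawn. Let $\hat\Sigma_\ell$ be the prior covariance of level $\ell$. With high probability, for all sketches ever drawn,
$$\|v\|^2_{\Sigma_{\ell+1}}\le\|v\|^2_{\hat\Sigma_\ell}\le3\|v\|^2_{\Sigma_{\ell+1}} \tag{8}$$
for every combination $v$ of at most $2r_\ell$ vectors of $\mathcal A$. The rest of the proof is deterministic, which is why adaptivity does no harm.

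**Sparsity.** Let $\ell<h$. Levels $0,\dots,\ell$ together hold at most $\beta^\ell$ squares, by the merging schedule. A flush that reaches level $\ell$ leaves only squares in these levels, and at most $\beta^\ell$ pushes occur between two such flushes. So $\Psi_0,\dots,\Psi_\ell$ involve at most $\beta^\ell+r\beta^\ell\le2r_\ell$ vectors of $\mathcal A$.

**Proof of (T2).** By (1), adding $g$ to $\Psi_0$ increases $V_0$ by $g(z_0)-\|\partial g\|^2_{\Sigma_0}$.

Now consider one step of a flush, and let $g_i$ be the tangent that is moved. By (1), sparsity and (8),
$$V_i=g_i(z_{i+1})-\|\partial g_i\|^2_{\hat\Sigma_i}\ \le\ g_i(z_{i+1})-\|\partial g_i\|^2_{\Sigma_{i+1}}.$$
The right side is exactly the increase of $V_{i+1}$.

What remains in $\Psi_i$ is a sum of squares. So the new $V_i$ is nonnegative, whatever the new prior is. Thus Flush($\ell$) adds at least $V_0+\dots+V_\ell$ to $V_{\ell+1}$, and leaves nonnegative values below. A merge then adds only nonnegative functions to $\Psi_{\ell+1}$, and sets the lower values to $0$. This proves (T2).

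**Proof of (T1).** Imagine calling Flush($h-1$). By the argument just given, the top level then has $V_h\ge V$. All functions left below it are nonnegative, so $\Psi_h\le\Psi$. Hence $V\le\min(E_{z,\Sigma}+\Psi)$.

**Proof of (T3).** Let $B_\ell$ hold the vectors of the squares in $\Psi_\ell$. For arbitrary $\lambda_0,\dots,\lambda_h$, put $v_0=a$ and $v_{\ell+1}=v_\ell-B_\ell^\top\lambda_\ell$. For $\ell<h$, the vector $v_{\ell+1}$ involves at most $1+\beta^\ell$ vectors of $\mathcal A$. So (2) and (8) give
$$\|v_\ell\|^2_{\Sigma_\ell}\le\|\lambda_\ell\|_2^2+3\|v_{\ell+1}\|^2_{\Sigma_{\ell+1}}.$$
At the top, (2) gives $\|v_h\|^2_{\Sigma_h}\le\|\lambda_h\|_2^2+\|v_{h+1}\|_\Sigma^2$. Chaining these inequalities,
$$\|a\|^2_{\Sigma_0}\le3^h\Big(\sum_\ell\|\lambda_\ell\|_2^2+\|v_{h+1}\|^2_\Sigma\Big).$$
By (2), the minimum of the bracket over all $\lambda_\ell$ is $\|a\|^2_{\Sigma'}$. This proves (T3).

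### 5.3 Initialization time and update time

The matrix $Y_\ell$ has $\widetilde O(r_\ell)$ columns. We store $Az_\ell$ in full. We store $AY_\ell$ only for rows that were present at initialization or at the latest merge of level at least $\ell-1$. Fewer than $r_\ell$ rows are missing, and none is missing for $\ell=0$.

**Initialization.** By Fact 3.1, computing $Y_\ell$ and $AY_\ell$ from the level above takes time $\widetilde O(n)$ per column of the two matrices involved. The total is $\widetilde O(n(K+r))$.

**Push.** By (2), recomputing $z_\ell$ and $Az_\ell$ takes time $\widetilde O(nr_\ell)$, where the missing rows are multiplied directly. So Flush($\ell$) and the recomputations after it take time $\widetilde O(nr\beta^{\ell+1})$. This happens once every $\beta^\ell$ pushes. Summing over levels gives amortized time $\widetilde O(nr\beta h)=n^{1+o(1)}r$.

**Square and Row.** A new row is multiplied with all centers in time $O(nh)$. A merge at level $\ell$ extends $AY_{\ell+1}$ by at most $\beta^\ell$ rows, conditions $Y_{\ell+1}$ on at most $\beta^\ell$ squares, and sketches the result downward. This takes time $n^{1+o(1)}\beta^{\ell(\omega-1)}$.

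Such a merge happens once every $\beta^\ell$ calls, and only if $\beta^\ell\le J$. So the amortized time is $n^{1+o(1)}J^{\omega-2}$. This completes the proof of Theorem 5.1. ∎

## A Appendix

The first lemma is the Joseph form of the Kalman update.

**Lemma A.1.** *Let $Y$ have $K=\widetilde O(n)$ columns, and let $B$ have $t\le K$ rows. A factor $Y'$ of the conditioned covariance, with $K+t$ columns, can be computed in time $n^{o(1)}\mathcal T(n,K,t)$. Given $AY$, so can $AY'$.*

*Proof.* Put $U=BY$, $Z=U^\top(I+UU^\top)^{-1}$, and
$$Y'=[\,Y-YZU,\ \ YZ\,].$$
With $T=(I+U^\top U)^{-1}$ we have $I-ZU=T$ and $Z=TU^\top$. Hence
$$Y'Y'^\top=Y(T^2+TU^\top UT)Y^\top=YTY^\top,$$
which is the conditioned covariance. The same column operations turn $AY$ into $AY'$. ∎

**Lemma A.2.** *Let $\Sigma'$ be $\Theta$ conditioned on the rows of $B$, and put $N=B^\top B$. Each of the following changes adds a matrix $vv^\top$ to $\Sigma'$.*

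1. *Removing a row $b$ from $B$. Here $v=\Sigma'b/\sqrt{1-b^\top\Sigma'b}$.*
2. *Adding $cc^\top$ to $\Theta$. Here $v=(I-\Sigma'N)c/\sqrt{1+c^\top N(I-\Sigma'N)c}$.*

*Proof.* Write $\Theta=YY^\top$, so that $\Sigma'=Y(I+Y^\top NY)^{-1}Y^\top$. Part 1 is the Sherman–Morrison formula for the middle factor, which stays positive definite.

For part 2, append the column $c$ to $Y$. This borders $I+Y^\top NY$ by one row and column, and the Schur complement of the new entry is $1+c^\top N(I-\Sigma'N)c$. The block inverse formula gives the claim. ∎
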